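# Semiparametric root-$n$ estimation of a finite mixture of linear quantile regressions in which no component is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mixture of a known number $k$ of regressions on a continuous $d$-dimensional covariate. Each component has linear conditional quantiles and is otherwise unknown, so that the scale and the shape of its error may vary with the covariate. The law of the latent regression coefficients is shown to be identifiable when the response has $2k-2$ moments, and a Student counterexample shows that this order is sharp. The main result is that the proportions, and the distribution and slope functions of all the components, can be estimated at rate $\sqrt n$ with a joint Gaussian limit. It assumes smooth positive densities with regular tails and sufficiently many moments, and smooth slope functions that obey known bounds, are separated at infinity and meet only transversally. Components may thus share a quantile hyperplane, as location-scale components with one covariate typically do. For the functional parameters, the convergence is uniform on compact sets that avoid the shared hyperplanes. A weighted bootstrap gives asymptotically valid confidence bands on such sets.

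## 1. Introduction

When a sample pools several unobserved groups, the dependence of a response $Y$ on a covariate $X$ is commonly described by a finite mixture of regressions. The classical versions of this model have normal errors [6, 18]. In contrast with a single regression, a wrong error distribution then generally makes the estimated coefficients inconsistent.

This has motivated semiparametric versions. Hunter and Young [12] left a common error density unspecified. For two components of which one is known, Vandekerkhove [21] treated symmetric errors. Bordes, Kojadinovic and Vandekerkhove [2] removed the symmetry by a method of moments, and obtained a Gaussian limit and bootstrap bands for the unknown error distribution function. Ma, Wang, Xu and Yao [17] proved identifiability for any number of components with distinct slopes and different error densities. They also proved the asymptotic normality of an EM-type estimator when the errors agree up to scale and have compact support. Nonparametric regression functions were considered in [1, 13].

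These results rely on errors that are independent of the covariate, or of one of its coordinates. Each component is then a fixed distribution that the covariate merely shifts, which excludes even a group whose spread grows with $X$. For a single population, the standard remedy is linear quantile regression [14]. Mixtures at one fixed quantile level were proposed in [23]. Mixtures at one expectile level are studied in [25], where the limit theory is centered at the maximizer of a working likelihood. We know of no root-$n$ theory for the true parameters of a mixture whose components are general linear quantile regressions.

Such a mixture is also a random coefficient model, and from that angle a parametric rate is not to be expected. With bounded regressors, general coefficient laws are identified under conditions such as moment determinacy [9], and their estimation is a severely ill-posed problem [8]. Their distribution functions have infinite efficiency bounds [7].

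This paper shows that root-$n$ inference of the kind obtained in [2] is nevertheless possible, for any known number of components, any number of continuous covariates, and with no component known. The main result is Proposition 4.3. It requires smoothness, tail and transversality conditions (Assumptions A1–A3), but the components may overlap and may have quantile hyperplanes in common. The last point matters because, with one covariate and errors supported on $\mathbb R$, two location-scale components with non-proportional scale functions always share a quantile line. The proportions remain root-$n$ estimable in that case. So do the functional parameters, on compact sets that avoid the shared hyperplanes.

The method rests on an integration by parts that turns polynomials in the unobserved slope into functions of the observations. Its first-order case is close to an identity of Hoderlein and Mammen [11], and the underlying moment equations are familiar in kinetic theory [3]. We apply it first to a product of squared distances, as in [16, 22], and then to a Hermite-type interpolation polynomial, a tool used for parametric mixtures in [24]. The flatness of this polynomial plays the role of Neyman orthogonality [4]. The polynomial has poles along the shared hyperplanes, and the central point of the proof is that they leave only a logarithmic singularity in the influence functions.

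Section 2 states the model and Section 3 studies its identifiability. Section 4 contains the estimators, their limit theory and the bootstrap. Section 5 works out two special cases, and Section 6 discusses limitations. The proofs are in the appendices.

## 2. Problem and notation

Fix $k\ge2$, $d\ge1$ and $\kappa\in(0,1)$. On $\mathbb R^d$, $|\cdot|$ is the $\ell_1$ norm and $\|\cdot\|$ the Euclidean norm. The covariate $X$ takes its values in $\mathcal X=[-1,1]^d$, on which it has an unknown continuous positive density $f_X$. The pair $(Z,A)$ is independent of $X$, $\Pr(Z=j)=\pi_j>0$ for $1\le j\le k$, and $A$ has c.d.f. $F_j$ given $Z=j$. We observe $n$ independent copies of $(X,Y)$, where
$$Y=A+B^\top X,\qquad B=b_Z(A), \tag{1}$$
and the *slope functions* $b_j:\mathbb R\to\mathbb R^d$ satisfy $|b_j(a)-b_j(a')|\le\kappa|a-a'|$. All the $\pi_j$, $F_j$ and $b_j$ are unknown.

For $x\in\mathcal X$, the map $a\mapsto a+b_j(a)^\top x$ is increasing. With $q_j=F_j^{-1}$, the $\tau$-quantile of $Y$ given $X=x$ and $Z=j$ is therefore
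$$q_j(\tau)+b_j\{q_j(\tau)\}^\top x .$$
Conversely, a linear quantile model that is valid on $\kappa^{-1}\mathcal X$ has this form, since the Lipschitz condition says that its hyperplanes do not cross there. A covariate with a larger support can be restricted to a cube and rescaled. Errors independent of $X$ correspond to constant $b_j$.

For a $\kappa$-Lipschitz function $c$, let $a_c(x,y)$ be the solution of $a+c(a)^\top x=y$, and put $B_c(x,y)=c\{a_c(x,y)\}$. This is the slope of the hyperplane of the family $c$ that passes through $(x,y)$. We write $a_j$ and $B_j$ when $c=b_j$, and set $Y_x=A+B^\top x$. On $\{Z=j\}$, we have $B=B_j(x,Y_x)$ for every $x$.

If $y=a+\beta^\top x$, then $a_c-a=(\beta-B_c)^\top x$, so that $|B_c-c(a)|\le\kappa|\beta-B_c|$. Hence
$$(1-\kappa)|\beta-B_c(x,a+\beta^\top x)|\le|\beta-c(a)|\le(1+\kappa)|\beta-B_c(x,a+\beta^\top x)|. \tag{2}$$
Also, $1+|a_c(x,y)|\asymp1+|y|$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

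The slope functions are called *transversal* if they are $C^1$ and if $b_i(a)=b_j(a)$ with $i\neq j$ implies $b_i'(a)\ne b_j'(a)$. The set
$$S_j=\{a: b_i(a)=b_j(a)\text{ for some }i\ne j\}$$
indexes the quantile hyperplanes that component $j$ shares with another component.

## 3. Identifiability

The only obstruction to identifying the law of $(A,B)$ is a Student part in the response. This is made precise by the next result, proved in Appendix A.

**Proposition 3.1.**

(i) *Suppose that two models of the form (1) give the same law of $(X,Y)$ and different laws of $(A,B)$. Then, for some $x\in\mathcal X$, the law of $Y_x$ is bounded below by a positive multiple of $(1+y^2)^{-(2k-1)/2}\,dy$. In particular, the law of $(A,B)$ is identified if $\mathbb E|A|^{2k-2}<\infty$, or if $Y$ is bounded on one side.*

(ii) *Let $d=1$, and let $\gamma_1<\dots<\gamma_{2k}$ be points of $[-\kappa,\kappa]$ placed symmetrically about zero. Put $\omega_j=\prod_{i\ne j}(\gamma_j-\gamma_i)^{-1}$. Consider $2k$ components with $b_j(a)=\gamma_j\sqrt{1+a^2}$, in each of which $A$ has density proportional to $(1+a^2)^{-(2k-1)/2}$. With weights proportional to $|\omega_j|$, the mixture of the $k$ odd components and the mixture of the $k$ even components give the same law of $(X,Y)$.*

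(iii) *Among models with transversal slope functions in which the $F_j$ have positive densities, the law of $(A,B)$ determines $(\pi_j,F_j,b_j)_{j\le k}$ up to a permutation.*

In (ii), $A$ is a rescaled Student variable with $2k-2$ degrees of freedom. All its moments of order less than $2k-2$ are finite, so the order in (i) cannot be lowered. The example is an instance of Abel's theorem for plane curves [10].

Some condition at the meeting points is needed in (iii). For instance, the pairs $\pm\kappa a$ and $\pm\kappa|a|$ have the same union of graphs, and can describe one law of $(A,B)$ with different proportions.

## 4. Estimation

Let $P$ be the law of $(X,Y)$, $\mathbb P_n$ the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Weak convergence and outer probabilities are as in [20]. For a function $\psi(x,y)$, put
$$\bar\psi(x)=\mathbb E\,\psi(x,Y_x),\qquad L\psi=\int_{\mathcal X}\bar\psi(x)\,dx,\qquad \psi^\circ=(\psi-\bar\psi)/f_X .$$
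We fix a constant $M\ge1$, an even $C^\infty$ probability density $w$ supported in the interior of $\mathcal X$, and the integers
$$N=5(k-1),\qquad m=5k+d .$$
The estimators below are well defined with probability tending to one, and may be given any value otherwise.

### 4.1. Integrating out the unobserved slope

We identify a hyperplane $\ell(x)=t+\beta^\top x$ with $(t,\beta)$, and write $1_\ell(x,y)=\mathbf 1\{y\le\ell(x)\}$ and $I_\ell\theta(x,y)=\int_{\ell(x)}^y\theta(x,u)\,du$. Consider a polynomial in $\beta\in\mathbb R^d$,
$$\Theta(x,y,\beta)=\sum_{|\nu|\le N}\theta_\nu(x,y)\beta^\nu,$$
whose coefficients are $C^m$ and vanish for $x$ outside the support of $w$. Define
$$T_\ell\Theta=\sum_\nu(-\partial_x)^\nu I_\ell^{|\nu|}\theta_\nu ,$$
a function of $(x,y)$ only. We also allow the symbol $\ell=\infty$, for which $1_\infty=1$ and $T_\infty$ is the operator attached to the horizontal hyperplane $y=4M$. The identity below is proved in Appendix B.

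**Proposition 4.1.** *For every $\ell$ and every $(a,\beta)\in\mathbb R^{1+d}$,*
$$\int (1_\ell T_\ell\Theta)(x,a+\beta^\top x)\,dx=\int 1_\ell(x,a+\beta^\top x)\,\Theta(x,a+\beta^\top x,\beta)\,dx .$$
*Consequently, when both sides are absolutely convergent,*
$$L(1_\ell T_\ell\Theta)=\int\mathbb E\{1_\ell(x,Y_x)\,\Theta(x,Y_x,B)\}\,dx. \tag{3}$$

The right side of (3) involves the unobserved slope, while the left side depends only on $P$.

To estimate $L$, divide $\mathcal X$ into $\lceil n^{3/(4d)}\rceil^d$ equal cubes. In each cube, regress the values $\psi(X_i,Y_i)$ by least squares on the polynomials in $X_i$ of degree less than $d$. Let $\mathbb L_n\psi$ be the integral over $\mathcal X$ of the fitted piecewise polynomial. Thus $\mathbb L_n\psi=\sum_iW_i\psi(X_i,Y_i)$, with weights that depend only on the covariates.

### 4.2. Preliminary estimation of the slope functions

Let $\mathcal B$ be the set of $k$-tuples $c=(c_1,\dots,c_k)$ of $C^{2m}$ functions from $\mathbb R$ to $\mathbb R^d$ such that
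$$|c_j(0)|\le M,\qquad |c_j'|\le\kappa,\qquad |c_j^{(r)}|\le M\quad(2\le r\le 2m),$$
and such that $|c_i(a)-c_j(a)|\ge1/M$ whenever $i\ne j$ and $|a|\ge M$. We make the following assumptions.

**A1.** The slope functions are $C^\infty$ and transversal, and $b=(b_1,\dots,b_k)\in\mathcal B$.

**A2.** Each $F_j$ has a positive $C^\infty$ density $f_j$, and $\min\{F_j(a),1-F_j(a)\}\lesssim(1+a^2)f_j(a)$.

**A3.** $\mathbb E|A|^p<\infty$, where $p$, defined in Appendix C, depends only on $k$ and $d$.

Normal and logistic laws, Student laws with enough degrees of freedom, and their finite mixtures satisfy A2 and A3. The models of Proposition 3.1(ii) satisfy A1 (for large $M$) and A2, so the order in A3 must grow with $k$. Under A1, each $S_j$ is a finite subset of $(-M,M)$.

For $c\in\mathcal B$, define
$$\Theta_c(x,y,\beta)=w(x)(1+y^2)^N\prod_{i=1}^k\|\beta-B_{c_i}(x,y)\|^2,\qquad R(c)=LT_\infty\Theta_c .$$
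By (2) and (3), uniformly in $c\in\mathcal B$,
$$R(c)\asymp\sum_{l=1}^k\int(1+a^2)^N\prod_{i=1}^k|b_l(a)-c_i(a)|^2f_l(a)\,da. \tag{4}$$
So $R$ is nonnegative and vanishes at $b$. Let $\tilde b\in\mathcal B$ minimize $c\mapsto\mathbb L_nT_\infty\Theta_c$ to within $1/n$. This contrast involves neither the proportions nor the densities. Its behavior is described by the following result, proved in Appendix C.

**Proposition 4.2.** *Under A1–A3, $R(\tilde b)=o_P(n^{-1/2})$. After a relabeling of $\tilde b$, uniformly on every compact set, $\tilde b_j-b_j=o_P(n^{-1/5})$ and its derivatives of order at most $m$ are $o_P(n^{-1/10})$.*

This labeling is used from now on.

### 4.3. Estimation of the proportions and of the functional parameters

The aim is to replace the unobserved indicator $\mathbf 1(Z=j)$ by a polynomial in $B$. Let $\eta(u)=1-10u^3+15u^4-6u^5$, so that $\eta-1$ has a triple zero at $0$ and $\eta$ has a triple zero at $1$. Put
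$$H_j(x,y,\beta)=\prod_{i\ne j}\eta\left(\frac{(\beta-B_j)^\top(B_i-B_j)}{\|B_i-B_j\|^2}\right),$$
where the fields $B_i$ are evaluated at $(x,y)$. This polynomial has degree $N$. It equals $1$ at $\beta=B_j$ and $0$ at the other $B_i$. Let $\tilde H_j$ be the same expression computed from $\tilde b$.

The coefficients of $H_j$ have poles on the shared hyperplanes, which we remove with a cutoff. Fix an even $C^\infty$ function $\rho$, equal to $0$ on $[-1/2,1/2]$ and to $1$ outside $[-1,1]$, such that
$$\int\{\rho(u)-1\}u^r\,du=0\quad(0\le r\le20m),\qquad \int\rho(u)u^{-r}\,du=0\quad(2\le r\le N). \tag{5}$$
Such a function exists, because the odd conditions hold by symmetry and distinct powers are linearly independent on $(1/2,1)$. The first group of conditions will control the bias and the second the variance.

Let $\tilde S_j$ be a maximal $n^{-1/10}$-separated subset of
$$\Big\{a\in[-M,M]:\min_{i\ne j}|\tilde b_i(a)-\tilde b_j(a)|\le n^{-1/5}\Big\},$$
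and set
$$\tilde\rho_j(x,y)=\prod_{a\in\tilde S_j}\rho\left(\frac{y-a-\tilde b_j(a)^\top x}{h}\right),\qquad h=n^{-1/(40m)} .$$
An empty product equals one. With $v(x)=w(x)(1,x^\top)^\top$, define
$$\tilde\psi_{j,\ell}=1_\ell T_\ell(v\tilde\rho_j\tilde H_j),\qquad \big(\hat G_j(\ell),\hat U_j(\ell)\big)=\mathbb L_n\tilde\psi_{j,\ell}\in\mathbb R\times\mathbb R^d .$$
In view of (3), this statistic estimates
$$\big(G_j(\ell),U_j(\ell)\big)=\int v(x)\Pr\{Z=j,\ Y_x\le\ell(x)\}\,dx .$$
The target equals $(\pi_j,0)$ at $\ell=\infty$, and $(\pi_jF_j(t),0)$ at the quantile hyperplane $\ell_t=(t,b_j(t))$.

Accordingly, let $\hat b_j(t)$ minimize $|\hat U_j(t,\beta)|$, to within $1/n$, over $|\beta-\tilde b_j(t)|\le n^{-1/6}$, and put
$$\hat\pi_j=\hat G_j(\infty),\qquad \hat F_j(t)=\hat G_j\{t,\hat b_j(t)\}/\hat\pi_j .$$

To describe the limit, let $\rho_j$ be defined like $\tilde\rho_j$ from the true $S_j$ and $b_j$, and let $\psi^h_{j,\ell}=1_\ell T_\ell(v\rho_jH_j)$. For $\ell=\infty$, and for $\ell$ close to some $\ell_t$ with $t\notin S_j$, Lemma D.2 shows that $\psi_{j,\ell}^h$ has a limit $\psi_{j,\ell}=(\psi^G_{j,\ell},\psi^U_{j,\ell})$ in $L^4(P)$ as $h\to0$. Put
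$$g_j(t)=\int\frac{x\,w(x)}{1+b_j'(t)^\top x}\,dx,\qquad \Gamma_j(t)=\int\frac{xx^\top w(x)}{1+b_j'(t)^\top x}\,dx .$$
The matrix $\Gamma_j(t)$ is positive definite. Finally, define
$$\begin{aligned}
\phi^\pi_j&=\psi^G_{j,\infty},\qquad\qquad \phi^b_{j,t}=-\{\pi_jf_j(t)\Gamma_j(t)\}^{-1}\psi^U_{j,\ell_t},\\
\phi^F_{j,t}&=\pi_j^{-1}\big\{\psi^G_{j,\ell_t}-g_j(t)^\top\Gamma_j(t)^{-1}\psi^U_{j,\ell_t}-F_j(t)\psi^G_{j,\infty}\big\}.
\end{aligned}\tag{6}$$
We can now state the main result, whose proof occupies Appendix D.

**Proposition 4.3.** *Assume A1–A3, and let $K_j$ be a nonempty compact subset of $\mathbb R\setminus S_j$ for each $j$.*

(i) *Uniformly in $t\in K_j$,*
$$\sqrt n\big(\hat\pi_j-\pi_j,\ \hat F_j(t)-F_j(t),\ \hat b_j(t)-b_j(t)\big)=\mathbb G_n\big(\phi^\pi_j,\phi^F_{j,t},\phi^b_{j,t}\big)^\circ+o_P(1).$$
*Jointly in $j$, these processes converge weakly in $\prod_j\{\ell^\infty(K_j)\}^{d+2}$ to a centered Gaussian process with continuous paths.*

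(ii) *Suppose that $K_j$ is an interval, and let $\hat q_j(\tau)=\inf\{t\in K_j:\hat F_j(t)\ge\tau\}$. Uniformly for $\tau$ in a compact subset of the interior of $F_j(K_j)$, and with $t=q_j(\tau)$,*
$$\sqrt n\big(\hat q_j(\tau)-t,\ \hat b_j\{\hat q_j(\tau)\}-b_j(t)\big)=\mathbb G_n\Big(-\frac{\phi^F_{j,t}}{f_j(t)},\ \phi^b_{j,t}-\frac{b_j'(t)\phi^F_{j,t}}{f_j(t)}\Big)^{\circ}+o_P(1).$$

Part (ii) gives a Gaussian limit for the quantile regression process of each latent group. The rate is the usual one for a sample in which the labels are observed. The statement on $\hat\pi_j$ concerns the whole mass of component $j$, including the mass near the shared hyperplanes and in the tails.

### 4.4. A weighted bootstrap and confidence bands

We adapt the multiplier scheme of [2]. Let $\xi_1,\dots,\xi_n$ be independent random signs, independent of the data. Let $\xi_i^\perp$ be their residuals in the cube-by-cube regression of Section 4.1, and let $\hat f_X$ be the histogram on the same cubes. Define
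$$\mathbb G_n'\psi=n^{-1/2}\sum_{i=1}^n\xi_i^\perp\,\psi(X_i,Y_i)/\hat f_X(X_i).$$

Let $\hat\phi_{j,t}=(\hat\phi^\pi_j,\hat\phi^F_{j,t},\hat\phi^b_{j,t})$ be obtained from (6) by substituting $\tilde\psi$, $(t,\hat b_j(t))$, $\hat\pi_j$, $\hat F_j$ and $\tilde b_j'$ for $\psi$, $\ell_t$, $\pi_j$, $F_j$ and $b_j'$. The value $f_j(t)$ is replaced by $n^{1/4}\{\hat F_j(t+n^{-1/4})-\hat F_j(t)\}$. Let $\mathbb G_n^{(1)},\dots,\mathbb G_n^{(N_*)}$ be versions of $\mathbb G'_n$ built from $N_*$ independent sets of signs. The next result is proved in Appendix E.

**Proposition 4.4.** *Under the conditions of Proposition 4.3, the process in its part (i) and the $N_*$ processes $(j,t)\mapsto\mathbb G_n^{(i)}\hat\phi_{j,t}$ converge jointly to $N_*+1$ independent copies of the same limit. If $z_n$ is the $r$th smallest of the numbers $\sup_{t\in K_j}|\mathbb G_n^{(i)}\hat\phi^F_{j,t}|$, $i\le N_*$, then*
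$$\Pr\Big\{\sup_{t\in K_j}|\hat F_j(t)-F_j(t)|\le z_n/\sqrt n\Big\}\to\frac r{N_*+1}.$$

## 5. Illustrations

### 5.1. Errors independent of the covariate

If the $b_j$ are distinct constants, A1 holds for large $M$, the sets $S_j$ are empty, and $\tilde\rho_j=1$ with probability tending to one.

The link with the method of moments is seen by taking $d=1$, $b_1=0$ and $b_2=\beta_2$, and using the linear interpolant $\beta/\beta_2$ in place of $H_2$. Then $T_\infty(w\beta/\beta_2)=-w'(x)(y-4M)/\beta_2$, and (3) says that the slope of $\mathbb E(Y\mid X=x)$ is $\pi_2\beta_2$. This is one of the moment equations of [2].

### 5.2. Location-scale components

Suppose that $Y=\alpha_j+\beta_j^\top X+(1+\gamma_j^\top X)\varepsilon_j$ in group $j$, with $|\gamma_j|\le\kappa$ and unknown error laws. Then $b_j(a)=\beta_j+\gamma_j(a-\alpha_j)$. Distinct affine functions are transversal and separated at infinity, so A1 holds for large $M$ as soon as the $b_j$ are distinct. When $d=1$ and $\gamma_i\ne\gamma_j$, the functions $b_i$ and $b_j$ always meet.

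The regression lines may even coincide, as in $Y=(1\pm\gamma X)\varepsilon_\pm$ with $\gamma\neq0$. Here the shared line is $y=0$, and
$$\mathbb E(\log|Y|\mid X=x)=\text{constant}+\pi_+\log(1+\gamma x)+\pi_-\log(1-\gamma x).$$
The proportions can thus be read from a function that is singular on the shared line but square integrable. Lemma D.2 shows that the same happens at every transversal meeting point.

## 6. Conclusion and possible extensions

Under A1–A3, root-$n$ inference in a mixture of regressions needs neither a known component nor errors independent of the covariate. Linearity of the quantiles within each group is enough.

The results have several limits. Tangential contact between slope functions is excluded. The limit theorem for $F_j$ and $b_j$ does not cover the points of $S_j$ or the extreme tails. Errors supported on a half-line and discrete covariates are also excluded, so the results of [2] are not formally contained in ours.

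The tuning constants were chosen to shorten the proofs. In particular, $h$ decreases very slowly, and the preliminary minimization is not convex. We make no claim about finite-sample performance, computational cost or efficiency. Each choice of $w$ gives an asymptotically linear estimator, and their optimal combination is a natural next question.

## Appendix A: Proof of Proposition 3.1

**Lemma A.1.** *Let $b_1,\dots,b_k$ be transversal and let $c_1,\dots,c_k$ be $C^1$. If the graph of every $b_l$ lies in the union of the graphs of the $c_i$, then $c$ is a permutation of $b$.*

*Proof.* By transversality, $S=\bigcup_jS_j$ has no accumulation point. For $a\notin S$, the $k$ values $b_l(a)$ are distinct, so $(c_i(a))_i$ is a permutation of them. By continuity, the permutation is constant on each interval of $\mathbb R\setminus S$. At a point of $S$, the pairs $(b_l,b_l')$ are distinct and the pairs $(c_i,c_i')$ are continuous. Hence the permutation is the same on both sides. ∎

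*Proof of Proposition 3.1.* (i) Denote the coefficients of the second model by $(A',B')$. By continuity in $x$, the law $P_x$ of $Y_x$ is the same in both models for every $x\in\mathcal X$. Fix $u\in\mathcal X$, and put $V=B^\top u$ and $V'=B'^\top u$. For $|s|<1$ and $\varphi\in C_c^\infty(\mathbb R)$, let
$$\langle\mu_r(s),\varphi\rangle=\mathbb E\{V^r\varphi(A+sV)\}-\mathbb E\{V'^r\varphi(A'+sV')\}.$$
In both models $|V|\lesssim1+|A+sV|$. So $\mu_r(s)$ is a locally finite signed measure, and
$$|\mu_r(s)|(dy)\lesssim(1+|y|)^rP_{su}(dy),\qquad \frac d{ds}\langle\mu_r(s),\varphi\rangle=\langle\mu_{r+1}(s),\varphi'\rangle. \tag{7}$$

We have $\mu_0\equiv0$. Suppose that $\mu_r\not\equiv0$ for some $r\le2k-1$, and take the least such $r$. By the identity in (7), each $\mu_r(s)$ has zero distributional derivative, and so is a multiple of Lebesgue measure. The multiple is nonzero for some $s$, and the inequality in (7) gives the asserted lower bound at $x=su$.

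Otherwise, $\mu_r(0)=0$ for all $r\le2k-1$ and all $u$. For almost every $a$ under the law of $A$, the conditional laws of $V$ given $A=a$ and of $V'$ given $A'=a$ then have the same moments up to order $2k-1$. Together they have at most $2k$ atoms, so they coincide by the Vandermonde determinant. The Cramér–Wold theorem shows that $(A,B)$ and $(A',B')$ have the same law, contrary to the hypothesis.

Finally, the lower bound forces $Y_x$ to be unbounded on both sides and to have an infinite moment of order $2k-2$. The same then holds for $A$ and for $Y$.

(ii) Fix $(x,y)$. By the symmetry of the $\gamma_j$,
$$Q(\beta)=\prod_{j=1}^{2k}\{\beta-b_j(y-\beta x)\}=\prod_{\gamma_j>0}\big[\beta^2-\gamma_j^2\{1+(y-\beta x)^2\}\big]$$
is a polynomial of degree $2k$. Its roots $B_j(x,y)$ are distinct, because the graphs of the $b_j$ are disjoint. Partial fractions give $\sum_j1/Q'(B_j)=0$. With $a_j=a_j(x,y)$,
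$$\frac1{Q'(B_j)}=\omega_j\,\frac{(1+a_j^2)^{-(2k-1)/2}}{1+xb_j'(a_j)} .$$
Up to a common constant, the last fraction is the conditional density $p_j(y\mid x)$ of component $j$. Thus $\sum_j\omega_jp_j(y\mid x)=0$, and integrating in $y$ gives $\sum_j\omega_j=0$. As $\omega_j$ has the sign of $(-1)^j$, the claim follows.

(iii) The support of $(A,B)$ is the union of the graphs, which determines the $b_j$ by Lemma A.1. The meeting points carry no mass, so $\pi_jF_j(t)=\Pr\{A\le t,\ B=b_j(A)\}$. ∎

## Appendix B: Proof of Proposition 4.1

Let $\ell$ be a hyperplane and put $D_i=-\partial_{x_i}I_\ell$. The functions $I_\ell\partial_x^\nu I_\ell^{|\nu|}\theta$ and $\partial_x^\nu I_\ell^{|\nu|+1}\theta$ have the same $y$-derivative and both vanish on $\ell$, so they are equal. By induction, the $D_i$ commute and
$$D^\nu=(-\partial_x)^\nu I_\ell^{|\nu|},\qquad T_\ell\Theta=\sum_\nu D^\nu\theta_\nu. \tag{8}$$

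The function $x\mapsto I_\ell\theta(x,a+\beta^\top x)$ has compact support and vanishes where $a+\beta^\top x=\ell(x)$. Its $i$th partial derivative is $(\beta_i\theta-D_i\theta)(x,a+\beta^\top x)$. This derivative therefore integrates to zero, both over $\mathbb R^d$ and over $\{x:a+\beta^\top x\le\ell(x)\}$.

In either integral, a factor $\beta_i$ can thus be replaced by $D_i$. Repeating the replacement proves the first identity, including the case $\ell=\infty$. Taking $(a,\beta)=(A,B)$ and applying Fubini's theorem gives (3). ∎

## Appendix C: Proof of Proposition 4.2

We first fix two norms. We have $\partial_ya_c=1/\{1+c'(a_c)^\top x\}$ and $\nabla_xa_c=-B_c\,\partial_ya_c$. Hence the derivatives of order at most $m$ of the fields $B_{c_i}$ grow at most polynomially in $y$, uniformly over $\mathcal B$. If $|y|\ge4M$, then $|a_{c_j}(x,y)|\ge M$, and (2) gives $|B_{c_i}-B_{c_j}|\gtrsim1$ for $i\ne j$.

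There is therefore an integer $p_1=p_1(k,d)$ with the following property. Uniformly in $c\in\mathcal B$, the derivatives of order at most $m$ of the coefficients of $\Theta_c$ are $O\{(1+|y|)^{p_1-1}\}$, and so are those of the polynomials $H_j$ built from $c$ on $\{|y|\ge4M\}$. Set $p_0=p_1+N$ and
$$p=4p_0+d+4 .$$

Let $\|\Theta\|_\dagger$ be the supremum of the absolute derivatives of order at most $m$ of the coefficients of $\Theta$, divided by $(1+|y|)^{p_1}$. Let $\|\psi\|_*$ be the supremum of the absolute derivatives of order at most $d+1$ of $\psi$, divided by $(1+|y|)^{p_0}$.

Throughout, $\Lambda$ is a compact set of hyperplanes to which $\infty$ is added. Each $D_i$ costs one derivative and one power of $1+|y|$, and $m-N\ge d+1$. Thus
$$\sup_{\ell\in\Lambda}\|T_\ell\Theta\|_*\lesssim\|\Theta\|_\dagger. \tag{9}$$

Put $\mathbb G_n^\xi\psi=n^{-1/2}\sum_i\xi_i\psi(X_i,Y_i)$ and $\mathcal R_n(\mathcal G)=\mathbb E\sup_{\psi\in\mathcal G}|\mathbb G_n^\xi\psi|$. For $\sigma\in L^4(P)$, consider the classes
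$$\mathcal F=\{1_\ell\psi:\ell\in\Lambda,\ \|\psi\|_*\le1\},\qquad \mathcal F_\sigma=\{1_\ell\sigma:\ell\in\Lambda\}.$$

**Lemma C.1.** *Assume A1–A3.*

(i) *The classes $\mathcal F$ and $\mathcal F_\sigma$, and their images under $\psi\mapsto\psi^\circ$, have finite bracketing integrals in $L^2(P)$. Moreover, $\mathcal R_n(\mathcal F)\lesssim1$ and $\mathcal R_n(\mathcal F_\sigma)\lesssim\|\sigma\|_{L^4(P)}$.*

(ii) *For nonrandom classes $\mathcal G_n$, uniformly in $\psi\in\mathcal G_n$, we have $\mathbb G_n\psi^\circ=O_P\{\mathcal R_n(\mathcal G_n)\}$ and*
$$\sqrt n(\mathbb L_n-L)\psi=\mathbb G_n\psi^\circ+o_P(1)\mathcal R_n(\mathcal G_n)+O_P(n^{-1/4})\|\bar\psi\|_{C^d}.$$
*The same holds with $\mathbb G_n'$ in place of $\sqrt n(\mathbb L_n-L)$ and $\mathbb G_n^\xi$ in place of $\mathbb G_n$.*

(iii) $\sup_{\psi\in\mathcal F}\{\sqrt n|(\mathbb L_n-L)\psi|+|\mathbb G_n'\psi|\}=O_P(1)$.

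*Proof.* (i) We apply [20, Corollary 2.7.4] to the slabs $\mathcal X\times[i,i+1)$. For functions whose $C^{d+1}$ norm on the $i$th slab is at most $M_i$, it bounds the $\epsilon$-bracketing entropy by a multiple of $1/\epsilon$, provided that
$$\sum_i\{M_i^2\Pr(i\le Y<i+1)\}^{1/3}<\infty.$$
For the unit ball of $\|\cdot\|_*$, this holds because $p>2p_0+3$.

The density of $P$ is bounded on compact sets. By shifting hyperplanes vertically, the indicators $1_\ell$ are therefore covered by polynomially many $\epsilon$-brackets in $L^4(P)$. The Cauchy–Schwarz inequality then gives brackets for both classes of products.

A bracket $[\psi_1,\psi_2]$ for $\psi$ gives the bracket $[(\psi_1-\bar\psi_2)/f_X,(\psi_2-\bar\psi_1)/f_X]$, of comparable size, for $\psi^\circ$. It also gives a bracket of the same size for $\xi\psi$. The expected supremum of an empirical process is at most a constant times the bracketing integral [19, Corollary 19.35], which yields the bounds on $\mathcal R_n$.

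(ii) On a cube $Q$ with center $x_Q$, let $e(x)$ be a basis of the polynomials of degree less than $d$ that is orthonormal for the uniform law on $Q$ and has first element $1$. We have $n|Q|\asymp n^{1/4}$. Bernstein's inequality, a union bound and the continuity of $f_X$ give, uniformly in $Q$,
$$\sum_{X_i\in Q}e(X_i)e(X_i)^\top=n|Q|f_X(x_Q)\{\mathrm{Id}+o_P(1)\},\qquad\sum_{X_i\in Q}\xi_ie(X_i)=o_P(n|Q|).$$
The least squares formulas then show that
$$\max_i|nW_if_X(X_i)-1|=o_P(1),\qquad\max_i|\xi_i^\perp f_X(X_i)/\hat f_X(X_i)-\xi_i|=o_P(1). \tag{10}$$

Write $\psi=\bar\psi+f_X\psi^\circ$. Both $\mathbb L_n-L$ and $\mathbb G_n'$ annihilate functions of $x$ that are polynomials of degree less than $d$ on each cube. By Taylor's formula, $\bar\psi$ is within $O(n^{-3/4})\|\bar\psi\|_{C^d}$ of such a function. With (10), this accounts for the last term of the expansion.

Next, let $\zeta_i$ be functions of the covariates and of the signs. Given these, the terms $\zeta_i\psi^\circ(X_i,Y_i)$ are independent and centered. Conditional symmetrization [20, Lemma 2.3.6] and the contraction principle [15, Theorem 4.4] give
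$$\sup_{\psi\in\mathcal G_n}\Big|n^{-1/2}\sum_i\zeta_i\psi^\circ(X_i,Y_i)\Big|=\max_i|\zeta_i|\cdot O_P\{\mathcal R_n(\mathcal G_n)\}.$$
It remains to apply this with $\zeta_i=1$, with $\zeta_i=\xi_i$, and with the two differences in (10).

(iii) The conditional mean of $1_\ell\psi$ is
$$\sum_l\pi_l\int_{-\infty}^{a_l(x,\ell(x))}\psi\{x,a+b_l(a)^\top x\}f_l(a)\,da,$$
with upper limit $+\infty$ when $\ell=\infty$. Differentiating, and using $p\ge p_0+d$, shows that its $C^d$ norm is $\lesssim\|\psi\|_*$. The claim now follows from (i) and (ii). ∎

*Proof of Proposition 4.2.* Since $R(b)=0$, the definition of $\tilde b$, (9) and Lemma C.1(iii) give
$$0\le R(\tilde b)\le O_P(n^{-1/2})\,\|\Theta_{\tilde b}-\Theta_b\|_\dagger+1/n. \tag{11}$$
The norm is bounded, so $R(\tilde b)=o_P(1)$.

The set $\mathcal B$ is relatively compact for $C^m$ convergence on compact sets. Let $c$ be the limit of a sequence along which $R\to0$. By (4) and Fatou's lemma, $\prod_i|b_l-c_i|\equiv0$ for each $l$. Lemma A.1 shows that $c$ is a permutation of $b$. After relabeling, $\tilde b$ therefore converges to $b$ in probability, in $C^m$ on compact sets.

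The growth exponent $p_1-1$ is smaller than the exponent in $\|\cdot\|_\dagger$, so this local convergence implies $\|\Theta_{\tilde b}-\Theta_b\|_\dagger=o_P(1)$. Then (11) gives $R(\tilde b)=o_P(n^{-1/2})$.

For the rates, fix $l$ and a compact interval $K\supset[-M,M]$. Put $e=\tilde b_l-b_l$ and $\delta=\sup_K|e|$. We work on events of probability tending to one.

Let $i\ne l$. On a fixed small neighborhood of a zero of $b_l-b_i$, one coordinate of $b_l-\tilde b_i$ has a zero and a derivative bounded away from zero. Outside these neighborhoods, $|b_l-\tilde b_i|\gtrsim1$ on $K$. Hence, for small $\mu>0$, we have $\prod_{i\ne l}|b_l-\tilde b_i|\gtrsim\mu^{k-1}$ outside a subset of $K$ of length $O(\mu)$. By (4),
$$\int_K|e|^2\lesssim\mu\delta^2+\mu^{-(2k-2)}R(\tilde b).$$

As $e$ is bounded in $C^{2m}(K)$, the Gagliardo–Nirenberg inequality gives $\delta^{2+1/(2m)}\lesssim\int_K|e|^2$. Taking for $\mu$ a small multiple of $\delta^{1/(2m)}$, we obtain
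$$\delta^{2+(2k-1)/(2m)}\lesssim R(\tilde b).$$
The exponent is less than $5/2$, so $\delta=o_P(n^{-1/5})$. The interpolation inequality $\|e\|_{C^m(K)}^2\lesssim\delta\|e\|_{C^{2m}(K)}$ gives the last assertion. ∎

## Appendix D: Proof of Proposition 4.3

The proof uses four lemmas. The first two treat the poles, the third the stochastic error and the fourth the bias. Assumptions A1–A3 are in force, and $j$ is fixed.

Each $a^*\in S_j$ gives a shared hyperplane $\lambda(x)=a^*+b_j(a^*)^\top x$, which lies in $|y|<3M$ over $\mathcal X$. By A1, $\min_{i\ne j}|b_i(a)-b_j(a)|\gtrsim1\wedge\operatorname{dist}(a,S_j)$. Together with (2) and $|a_j(x,y)-a^*|\asymp|y-\lambda(x)|$, this gives
$$\min_{i\ne j}|B_i-B_j|(x,y)\gtrsim1\wedge\min_\lambda|y-\lambda(x)|. \tag{12}$$

Let $\Lambda$ consist of $\infty$ and a small compact neighborhood of $\{\ell_t:t\in K_j\}$. Distinct hyperplanes of component $j$ do not meet over $\mathcal X$. We can thus fix $\epsilon_0\in(0,1)$ such that the tubes $|y-\lambda(x)|\le\epsilon_0$ are disjoint and meet neither $y=4M$ nor any hyperplane of $\Lambda$.

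**Lemma D.1.** *Let $1\le r\le N$ and $0<h\le1$, let $g\in C^r$ be supported in $[-1,1]$, and put*
$$J_h(z)=\int_z^\infty(u-z)^{r-1}\rho(u/h)u^{-r}g(u)\,du .$$
*Then $|J_h(z)|\lesssim\|g\|_{C^r}\{(1+|z|)^{r-1}+|\log|z||\}$ uniformly in $h$, and $J_h(z)$ converges as $h\to0$ for each $z\ne0$.*

*Proof.* By the binomial formula, $J_h(z)$ is a linear combination of the terms $z^{i-1}E_i(z)$, $1\le i\le r$, where
$$E_i(z)=\int_z^\infty\rho(u/h)u^{-i}g(u)\,du.$$
For $z>0$, such a term is $\lesssim\|g\|_\infty$ if $i\ge2$ and $\lesssim\|g\|_\infty|\log z|$ if $i=1$. It converges by dominated convergence.

For $z<0$, write $E_i(z)$ as $E_i(-\infty)$ minus the integral over $(-\infty,z)$. The latter is treated in the same way. It remains to show that $E_i(-\infty)$ is $\lesssim\|g\|_{C^r}$ and converges.

Expand $g$ at zero on $[-1,1]$, with remainder $O(|u|^i)$. The remainder contributes a bounded, convergent integral. The other terms are multiples of $\int_{-1}^1\rho(u/h)u^{-s}du$ with $1\le s\le i$. This integral is zero for odd $s$. For even $s$, the integral over $\mathbb R$ is zero by (5), so the integral over $[-1,1]$ equals $-2/(s-1)$ for every $h$. ∎

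**Lemma D.2.** *For small $h$ and $\ell\in\Lambda$,*
$$\psi^h_{j,\ell}=1_\ell(T_\ell\Theta_0+\sigma^h_\ell),$$
*where $\Theta_0$ is fixed and $\|\Theta_0\|_\dagger<\infty$. The function $\sigma^h_\ell$ depends on $\ell$ only through the side of each tube on which $\ell$ lies, and it converges pointwise off the shared hyperplanes and in $L^4(P)$ as $h\to0$.*

*Proof.* In the tube around $\lambda$, use the coordinates $(x,z)$ with $z=y-\lambda(x)$, and put $\beta^*=b_j(a^*)$. The field $B_j-\beta^*$ vanishes at $z=0$, so it is $z$ times a smooth function.

If $b_i(a^*)=\beta^*$ with $i\neq j$, then likewise $B_i-B_j=zV_i$ with $V_i$ smooth, and $V_i$ does not vanish by (12). The corresponding argument of $\eta$ in $H_j$ is
$$\Big(\frac{\beta-\beta^*}z-\frac{B_j-\beta^*}z\Big)^{\!\top}\frac{V_i}{\|V_i\|^2}.$$
This is an affine function of $(\beta-\beta^*)/z$ with smooth coefficients. The same is true for the other indices $i$, for which $B_i-B_j$ does not vanish in the tube. Thus $H_j$ is a polynomial in $(\beta-\beta^*)/z$ with smooth coefficients.

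A partition of unity now gives, for small $h$,
$$v\rho_jH_j=\Theta_0+\sum_\lambda\sum_{|\nu|\le N}(\beta-\beta^*)^\nu\rho(z/h)z^{-|\nu|}\varphi_{\lambda,\nu}(x,z).$$
Here $\|\Theta_0\|_\dagger<\infty$, each $\varphi_{\lambda,\nu}$ is smooth and supported in its tube, and none of these depends on $h$.

By (8), $T_\ell\{(\beta-\beta^*)^\nu\theta\}=(D-\beta^*)^\nu\theta$. Moreover,
$$D_i-\beta_i^*=-(\partial_{x_i}+\beta_i^*\partial_y)I_\ell,$$
and $\partial_{x_i}+\beta_i^*\partial_y$ is the $x_i$-derivative at fixed $z$. Hence $(D-\beta^*)^\nu=(-\partial_x)^\nu I_\ell^{|\nu|}$ in the coordinates $(x,z)$. A pole of order $|\nu|$ is thus integrated $|\nu|$ times and is never differentiated.

If $\ell$ lies above the tube, as does the hyperplane $y=4M$ used for $\ell=\infty$, a term with $r=|\nu|\ge1$ becomes a constant times $J_h(z)$, with $g=\partial_x^\nu\varphi_{\lambda,\nu}(x,\cdot)$. The case where $\ell$ lies below is symmetric. The terms with $\nu=0$ are bounded and converge for $z\ne0$.

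Let $\sigma_\ell^h$ be the sum of all these terms. The bound of Lemma D.1 belongs to $L^4(P)$, by A3 and the local boundedness of the density of $P$. Dominated convergence completes the proof. ∎

It follows that the limits $\psi_{j,\ell}$ exist and that $\ell\mapsto\psi_{j,\ell}$ is continuous in $L^2(P)$. By Lemma C.1(i), the class $\{\psi^\circ_{j,\ell}:\ell\in\Lambda\}$ has a finite bracketing integral, and so is Donsker.

From now on we work on events of probability tending to one. By Proposition 4.2 and transversality, the set from which $\tilde S_j$ is drawn contains $S_j$ and lies within $O(n^{-1/5})$ of it. So $\tilde S_j$ has exactly one point near each point of $S_j$, and no other point. The corresponding hyperplanes satisfy $\tilde\lambda-\lambda=O(n^{-1/5})$. Write $\tilde B_i$ for the fields of $\tilde b$. Since $n^{-1/5}=o(h)$, (12) and the separation on $|y|\ge4M$ give
$$\min_{i\ne j}|B_i-B_j|\gtrsim h\quad\text{and}\quad\min_{i\ne j}|\tilde B_i-\tilde B_j|\gtrsim h\qquad\text{on the supports of }\rho_j\text{ and }\tilde\rho_j. \tag{13}$$

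**Lemma D.3.** *Uniformly in $\ell\in\Lambda$,*
$$\sqrt n(\mathbb L_n-L)\tilde\psi_{j,\ell}=\mathbb G_n\psi^\circ_{j,\ell}+o_P(1),\qquad \mathbb G_n'\tilde\psi_{j,\ell}=\mathbb G_n^\xi\psi_{j,\ell}^\circ+o_P(1).$$

*Proof.* By Proposition 4.2 and implicit differentiation, $\tilde B_i-B_i=o_P(n^{-1/10})$ in $C^m$ on compact sets.

The coefficients of $H_j$ have degree at most $N$ in the vectors $(B_i-B_j)/\|B_i-B_j\|^2$, which are $O(1/h)$ by (13). Each differentiation of these vectors or of the cutoff costs a further factor $O(1/h)$. By the mean value theorem, the coefficients of $v\tilde\rho_j\tilde H_j-v\rho_jH_j$ therefore have $C^m$ norm
$$O_P(n^{-1/10}h^{-N-m-1})=O_P(n^{-1/10}h^{-2m})=O_P(n^{-1/20})$$
on any compact set. On $|y|\ge4M$, their derivatives are $O\{(1+|y|)^{p_1-1}\}$. Hence $\|v\tilde\rho_j\tilde H_j-v\rho_jH_j\|_\dagger=o_P(1)$. By (9) and Lemma C.1(iii), we may replace $\tilde\psi_{j,\ell}$ by the nonrandom function $\psi^h_{j,\ell}$.

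The same count gives $\|v\rho_jH_j\|_\dagger\lesssim h^{-2m}=n^{1/20}$. As in the proof of Lemma C.1(iii), the conditional mean of $\psi^h_{j,\ell}$ then has $C^d$ norm $O(n^{1/20})$. By Lemmas D.2 and C.1(i), $\mathcal R_n$ is bounded for the class $\{\psi^h_{j,\ell}\}_\ell$ and tends to zero for the class $\{\psi^h_{j,\ell}-\psi_{j,\ell}\}_\ell$. Both assertions follow from Lemma C.1(ii). ∎

**Lemma D.4.** *Uniformly in $\ell\in\Lambda$, $L\tilde\psi_{j,\ell}=(G_j(\ell),U_j(\ell))+o_P(n^{-1/2})$.*

*Proof.* Expectations are taken over a new copy of $(Z,A)$, with $\tilde b$ held fixed. By (3), the difference to be bounded is
$$\int v\,\mathbb E\big[1_\ell\,\tilde\rho_j\{\tilde H_j-\mathbf 1(Z=j)\}\big]dx+\int v\,\mathbb E\big[1_\ell\,(\tilde\rho_j-1)\mathbf 1(Z=j)\big]dx, \tag{14}$$
where the functions are evaluated at $(x,Y_x,B)$.

*The cutoff.* The indicator $1_\ell$ is constant on each tube. The second term of (14) is thus a sum of terms
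$$\pi_jh\int v(x)\int\{\rho(u)-1\}\,p_j(\tilde\lambda(x)+hu\mid x)\,du\,dx,$$
where $p_j(y\mid x)=f_j(a_j)/\{1+b_j'(a_j)^\top x\}$ is smooth. By Taylor's formula and (5), each term is $O(h^{20m+1})=o(n^{-1/2})$.

*The interpolation error.* Put $\Delta=1\wedge\min_{i\ne j}|\tilde B_i-\tilde B_j|$. The triple zeros of $\eta-1$ and $\eta$ give, for every index $i$ and every $\beta$,
$$|\tilde H_j(x,y,\beta)-\mathbf 1(i=j)|\lesssim\Delta^{-N}|\beta-\tilde B_i|^3\big(1+|\beta|+\max_r|\tilde B_r|\big)^{N-3}. \tag{15}$$
Let $M'=5M/(1-\kappa)$. On $\{|A|\le M'\}$, apply (15) with $i=Z$. By (2), (13) and Proposition 4.2, this event contributes $o_P(n^{-3/5}h^{-N})=o_P(n^{-1/2})$ to the first term of (14).

*The tails.* On $\{|A|>M'\}$ we have $|Y_x|\ge4M$, so that $\tilde\rho_j=1$ and $\Delta\gtrsim1$. Apply (15) with the index $i^*$ for which $\tilde b_{i^*}(A)$ is closest to $B$. The other $\tilde b_i(A)$ are at distance at least $1/(2M)$ from $B$. Therefore
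$$|\tilde H_j-\mathbf 1(Z=j)|\lesssim(1+A^2)^N\prod_i|B-\tilde b_i(A)|^2+\mathbf 1(i^*\ne Z).$$
By (4), the expectation of the first term is $\lesssim R(\tilde b)$.

For the second term, fix $Z=l$ and consider the right tail. Let $a_0$ be the first $a\ge M'$ at which $|b_l(a)-\tilde b_l(a)|\ge1/(2M)$. On $[M',a_0)$ we have $i^*=l$, so it suffices to bound $1-F_l(a_0)$ when $a_0$ is finite.

Proposition 4.2 gives $a_0>M'+1$. The function $b_l-\tilde b_l$ is $2$-Lipschitz, so its norm lies between $1/(4M)$ and $1/(2M)$ on $[a_0-1/(8M),a_0]$. On that interval, all $k$ distances $|b_l-\tilde b_i|$ are then at least $1/(4M)$. By (4) and A2,
$$R(\tilde b)\gtrsim\int_{a_0-1/(8M)}^{a_0}(1+a^2)f_l(a)\,da\gtrsim1-F_l(a_0).$$
The left tail is symmetric. The tails thus contribute $O\{R(\tilde b)\}=o_P(n^{-1/2})$. ∎

*Proof of Proposition 4.3.* (i) By Lemmas D.3 and D.4, uniformly in $\ell\in\Lambda$,
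$$(\hat G_j,\hat U_j)(\ell)=(G_j,U_j)(\ell)+n^{-1/2}\mathbb G_n\psi^\circ_{j,\ell}+o_P(n^{-1/2}). \tag{16}$$
The choice $\ell=\infty$ gives the expansion of $\hat\pi_j$.

Now let $t\in K_j$ and $\ell=(t,b_j(t)+u)$ with $|u|\le2n^{-1/6}$. This range contains the set over which $\hat b_j(t)$ is sought. By asymptotic equicontinuity, $\psi_{j,\ell}$ may be replaced by $\psi_{j,\ell_t}$ in (16). Since $(G_j,U_j)(\ell)=\pi_j\int v(x)F_j\{a_j(x,\ell(x))\}dx$, Taylor's formula gives, uniformly in $t$,
$$\begin{aligned}G_j(\ell)&=\pi_jF_j(t)+\pi_jf_j(t)g_j(t)^\top u+O(|u|^2),\\ U_j(\ell)&=\pi_jf_j(t)\Gamma_j(t)u+O(|u|^2).\end{aligned} \tag{17}$$

With probability tending to one, the value $u=n^{-1/2}\mathbb G_n(\phi^b_{j,t})^\circ$ is admissible in the minimization for all $t$, and it makes $\hat U_j$ uniformly $o_P(n^{-1/2})$. Hence $\hat U_j\{t,\hat b_j(t)\}=o_P(n^{-1/2})$ uniformly.

The matrices $f_j(t)\Gamma_j(t)$ have bounded inverses on $K_j$. So (16) and (17) first give $\hat b_j(t)-b_j(t)=O_P(n^{-1/2})$ uniformly, and then the stated expansion of $\hat b_j$. Inserting it in the first line of (17), using (16) and dividing by $\hat\pi_j$, gives the expansion of $\hat F_j$.

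The coefficients in (6) are continuous in $t$, and the classes $\{\psi_{j,\ell}^\circ\}$ are Donsker and continuous in $L^2(P)$. The joint weak convergence and the continuity of the paths follow.

(ii) Since $f_j$ is bounded below on $K_j$, part (i) gives $\hat q_j(\tau)-t=O_P(n^{-1/2})$ uniformly. For $t'-t=O_P(n^{-1/2})$, equicontinuity gives
$$\begin{aligned}\hat F_j(t')-\tau&=f_j(t)(t'-t)+n^{-1/2}\mathbb G_n(\phi^F_{j,t})^\circ+o_P(n^{-1/2}),\\ \hat b_j(t')-b_j(t)&=b_j'(t)(t'-t)+n^{-1/2}\mathbb G_n(\phi^b_{j,t})^\circ+o_P(n^{-1/2}).\end{aligned}$$
The first line locates $\hat q_j(\tau)$ to within $o_P(n^{-1/2})$, and the second then gives the result. ∎

## Appendix E: Proof of Proposition 4.4

Apply Proposition 4.3 on a slightly larger compact set. Together with Proposition 4.2, it shows that all the estimated coefficients in $\hat\phi_{j,t}$, including the difference quotient for $f_j$, are uniformly consistent.

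The class $\{\xi\psi^\circ_{j,\ell}\}$ has a finite bracketing integral, so $\ell\mapsto\mathbb G_n^\xi\psi^\circ_{j,\ell}$ is asymptotically equicontinuous. With Lemma D.3, this gives, uniformly in $t\in K_j$,
$$\mathbb G_n'\hat\phi_{j,t}=\mathbb G_n^\xi(\phi_j^\pi,\phi^F_{j,t},\phi^b_{j,t})^\circ+o_P(1).$$
The $N_*+1$ leading terms are empirical processes over Donsker classes, with the same covariance function and zero cross-covariances. They therefore converge jointly to independent copies of one Gaussian process.

We next check that $(\phi^F_{j,t})^\circ\ne0$. Let $a\notin S_j$. For small $h$, both $\rho_j$ and $H_j(\cdot,\cdot,b_j(a))$ equal one along the hyperplane $(a,b_j(a))$. Proposition 4.1 and bounded convergence give
$$\int\phi^F_{j,t}\{x,a+b_j(a)^\top x\}\,dx=\{\mathbf 1(a\le t)-F_j(t)\}/\pi_j .$$
If $(\phi^F_{j,t})^\circ$ were zero, $\phi^F_{j,t}$ would be almost everywhere a function of $x$ alone. The left side would then be the same for almost all $a$, which it is not.

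The supremum norm of a nonzero centered Gaussian process with continuous paths on a compact set has a continuous distribution [5, Section 11]. The $N_*+1$ limiting suprema are thus independent, identically distributed and almost surely distinct. The first is at most the $r$th smallest of the others with probability $r/(N_*+1)$, and the portmanteau theorem concludes. ∎
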